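# When Can the Weight of Every Pool Be Estimated? Weighted Group Testing with Restricted Pools and Bounded Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—In weighted group testing, a query on a pool returns one of its elements with probability proportional to its weight, and reveals that weight. For polynomially bounded weights on $n$ elements, we determine which families of pools allow the weight of every pool to be estimated with polylogarithmically many queries. They are exactly the families in which a single defective can be located inside any pool by polylogarithmically many ordinary tests on sub-pools and single elements. At constant accuracy, the query complexity lies between $\Omega(s^{1/3})$ and $s\cdot\operatorname{polylog} n$, where $s$ is a combinatorial parameter of the family. If the family is closed under intersection, the same bounds hold for estimating only the total weight, even with 0/1 weights. Neither exponent can be improved. In particular, for every $\delta>0$, counting in a $q$-ary tree of sufficiently large constant depth requires $q^{1-\delta}$ samples for large $q$, although $O(q^{1/3})$ suffice at depth one.**

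Keywords: Group testing, Conditional sampling, Approximate counting, Self-reducibility

## I. Introduction

Group testing goes back to Dorfman's proposal to screen blood samples in pools [1]. An ordinary test reports whether a pool contains a defective element. Acharya, Canonne and Kamath [2] introduced a weighted version, in which a query returns a random element of the pool together with its weight. They showed that $\tilde O(\log^3 n/\varepsilon^2)$ such queries determine the total weight of $n$ elements to within $1\pm\varepsilon$.

Their algorithm repeatedly cuts an interval in two. In applications, however, the available pools are dictated by the apparatus, and the choice matters a great deal. If the whole universe is the only pool, the cost rises to $\Theta(\sqrt n)$ [3, 4]. Ron and Tsur [5], who studied intervals, grids and subcubes for 0/1 weights, asked about other families of pools. This suggests a general question: *for which families does sampling yield estimation at polylogarithmic cost?*

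We answer this question for the task of estimating the weight of any given pool, when the non-zero weights lie in a known range $[1,\Gamma]$ with $n\le\Gamma\le 2^{\operatorname{polylog} n}$. The answer depends on one parameter, the *splitting number* $s$ of the family. It is the least $s$ such that, from any set of two or more elements in a pool, some sub-pool or single element captures at least a $1/s$ fraction but not all. We prove the following.

- For every family, $O(s\log^2 n\log^2(n\Gamma)/\varepsilon^2)$ queries suffice (Theorem 5).
- For every family, $\Omega((s/A^2)^{1/3})$ queries are necessary for some pool, even to estimate within a factor $A$. For families closed under intersection, this holds for the total weight and 0/1 weights (Theorem 6).
- Both exponents of $s$ are optimal. The exponent $1/3$ is attained by a known algorithm [4]. We show that constant-depth trees approach the exponent $1$ (Theorem 8).

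Up to a factor $O(\log n)$, the number $s$ is also the cost of finding one defective inside a pool by ordinary tests. Thus the simplest problem of classical group testing decides whether the weighted problem is tractable.

*Relation with previous work:* The model is a labelled form of conditional sampling [6, 7]. Earlier bounds that we know of concern one family at a time.

With unrestricted pools and constant accuracy, the mass estimator of Adar, Fischer and Levi [8] uses $O(\log\log n)$ queries; related lower bounds appear in [8, 9]. For binary prefixes, Kumar, Meel and Pote [10] and Adar [11] analyze the descent method, and Adar proves a quadratic lower bound for estimating masses without labels. When the pools are the universe and the singletons, the complexity is $\Theta(n^{1/3})$ at constant accuracy [3, 4]. Restricted pools have also been studied for identifying defectives, in graphs [12] and in geometric settings [13].

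Several of our ingredients are classical. The search tree of Section IV is generalized binary search [14, 15]. The variance bound in Section V follows Dyer and Frieze [16], in the inverse-sampling form of [10]. The proof of Theorem 6 extends the birthday arguments of [3, 5].

Theorem 8 uses moment matching, as in [17], with laws suggested by the moment indeterminacy of the log-normal distribution [18]. Moment matching alone does not suffice here, since an algorithm can enter a subtree and measure it. Our new step is a recursion that multiplies the cost of doing so at each stage. Its bookkeeping is in the style of indistinguishability amplification [19].

*Motivation:* Let the universe be $\{0,1\}^d$, and let each pool be the set of assignments satisfying a constraint that a sampler can handle. Polylogarithmic cost then means $\operatorname{poly}(d)$ samples. Jerrum, Valiant and Vazirani [20] showed that sampling yields approximate counting when the constraints are self-reducible. For black-box reductions that must count under every allowed constraint, with weights of $\operatorname{poly}(d)$ bits, our results replace this sufficient condition by a necessary and sufficient one. We count samples only, and make no claim about running time.

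*Organization:* Section II defines the problem and the splitting number, and Section III collects two tools. Section IV treats the search for one defective. Section V turns that search into an estimation algorithm. Section VI proves the lower bounds, states the characterization, and discusses its assumptions.

## II. Problem Statement

Let $n\ge2$. Each $i\in[n]$ has an unknown weight $w_i\ge0$, and $W_T=\sum_{i\in T}w_i$. The weights have *range* $\Gamma$ if each is $0$ or lies in $[1,\Gamma]$.

A known family $\mathcal F$ of non-empty subsets of $[n]$, with $[n]\in\mathcal F$, specifies the *pools*. A query on a pool $R$ returns $(i,w_i)$, where $i\in R$ is drawn with probability $w_i/W_R$. If $W_R=0$, then $i$ is uniform in $R$. Queries may be adaptive.

In *pool estimation*, the algorithm is given $T\in\mathcal F$ and must estimate $W_T$ with success probability at least $2/3$. It may query any pools, including those not contained in $T$. *Total weight estimation* is the case $T=[n]$. An estimate is *within a factor $A$* if it lies in $[W_T/A,\,AW_T]$. The family is *closed under intersection* if every non-empty intersection of two pools is a pool.

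A *piece* of a pool $T$ is either a pool contained in $T$ or a singleton $\{x\}\subseteq T$. Singletons count as pieces even when they cannot be queried. The *splitting number* $s=s(\mathcal F)$ is the least real number such that, for every pool $T$ and every $V\subseteq T$ with $|V|\ge2$, some piece $P$ of $T$ satisfies
$$|V|/s\le |P\cap V|<|V|.$$
Always $2\le s\le n$. The parameter is often easy to compute.

- Initial segments, intervals, connected vertex sets of a connected graph, and halfspaces on a finite point set have $s=2$. Their pools can be shrunk one element at a time until exactly one element of $V$ is lost.
- Subcubes and axis-parallel boxes have $s=2$. One cuts along a coordinate on which $V$ is not constant.
- Let $\mathcal T_{q,L}$ be the *tree family* on $[q]^L$, whose pools consist of all strings with a given prefix. It has $s=q$, as do the affine subspaces of $\mathbb F_q^L$. For the cosets of subgroups of $\mathbb Z_n$, the value of $s$ is the largest prime factor of $n$. In each case, the smallest pool containing $V$ is a union of at most that many smaller pools, and some pool of that size has only singletons as proper pieces.

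## III. Preliminaries

If $W_R>0$, we write $D_R$ for the law of the element returned by a query on $R$. Distance between distributions means total variation distance. We use the following Chernoff bounds.

*Lemma 1 ([21]):* Let $X$ be a sum of independent $[0,1]$-valued random variables, and let $0<\gamma\le1$. If $\mathbb E X\le\mu$, then $\mathbb P[X\ge(1+\gamma)\mu]\le e^{-\gamma^2\mu/3}$. If $\mathbb EX\ge\mu$, then $\mathbb P[X\le(1-\gamma)\mu]\le e^{-\gamma^2\mu/2}$.

The definition of $s$ allows a piece to miss only one element of $V$. It implies a more useful kind of split.

*Lemma 2:* For every pool $T$ and every $V\subseteq T$ with $|V|\ge2$, some piece $P$ of $T$ satisfies $|V|/(2s)\le|P\cap V|\le|V|/2$.

*Proof:* Among the pools $T'\subseteq T$ with $|T'\cap V|>|V|/2$, choose one minimizing $|T'\cap V|$. Put $V'=T'\cap V$, so that $|V'|\ge2$. Some piece $P$ of $T'$ has $|V'|/s\le|P\cap V'|<|V'|$, and $P\cap V=P\cap V'$. If $P$ is a pool, minimality gives $|P\cap V|\le|V|/2$. If $P$ is a singleton, this inequality is immediate. ∎

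## IV. Warmup: finding a single defective

Suppose that a pool $T$ contains exactly one defective, and that we may ask whether a piece of $T$ contains it. Let $d(\mathcal F)$ be the least number of adaptive tests with which a deterministic strategy always finds it, for every $T$.

*Proposition 3:* $s-1\le d(\mathcal F)\le\log_2 n+2s\ln n$.

*Proof:* For the upper bound, keep a set $V$ of candidates, initially $T$, and test the piece given by Lemma 2. A positive answer at least halves $|V|$. A negative answer multiplies it by at most $1-1/(2s)$. So there are at most $\log_2 n$ positive and $2s\ln n$ negative answers.

For the lower bound, the minimality of $s$ gives a pool $T$ and a set $V\subseteq T$ with $|V|\ge2$ such that
$$\text{every piece of $T$ contains $V$ or meets it in at most $|V|/s$ elements.}\tag{1}$$
Applying (1) to a singleton gives $|V|\ge s$. An adversary answers positively exactly when the tested piece contains $V$. After fewer than $s-1$ tests, more than $|V|/s\ge1$ candidates remain. ∎

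The strategy above is a binary decision tree with $|T|$ leaves. Let $\mathcal L_T$ consist of the pieces tested in this tree and the singletons of $T$, so that $|\mathcal L_T|\le2n$. This short list splits every distribution on $T$. Set
$$\alpha=\frac1{8s\ln n},\qquad \beta=\frac1{4\log_2 n},$$
and note that $\alpha\le\beta\le1/4$.

*Lemma 4:* For every distribution $D$ on a pool $T$, some $P\in\mathcal L_T$ has $D(P)\ge\alpha$ and satisfies $|P|=1$ or $D(P)\le1-\beta$.

*Proof:* Otherwise every tested piece has mass less than $\alpha$ or more than $1-\beta$. Walk down the tree, answering negatively in the first case and positively in the second. The discarded mass is at most $\alpha\cdot2s\ln n+\beta\log_2n=1/2$. The singleton at the leaf therefore has mass at least $1/2$, a contradiction. ∎

## V. An $s\cdot\operatorname{polylog}(n\Gamma)/\varepsilon^2$-query algorithm

As in [2], we descend to one element, estimate its probability, and divide its weight by that estimate. Lemma 4 supplies the steps. A piece may be nearly as large as its pool, so we measure progress by weight rather than cardinality.

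*Theorem 5 (Main upper bound):* For every family $\mathcal F$, every $\Gamma\ge1$ and every $\varepsilon\in(0,1]$, pool estimation to within $1\pm\varepsilon$ for weights of range $\Gamma$ can be solved with $O(s\log^2n\log^2(n\Gamma)/\varepsilon^2)$ queries.

Set $\Lambda=\ln(n\Gamma)$ and
$$J=\lceil2\Lambda/\beta\rceil+1,\qquad m_1=\lceil32\alpha^{-1}\ln(40nJ)\rceil,\qquad m_2=\lceil20\Lambda/\varepsilon^2\rceil.$$

**Algorithm 1** LIST-DESCENT

1. Query $T$ once. If the returned weight is $0$ or $|T|=1$, output that weight. Otherwise set $R_0=T$.
2. For $j=1,2,\dots$, until the last chosen set is a singleton:
   - Query $R_{j-1}$ a total of $m_1$ times, obtaining an empirical distribution $\hat D$.
   - Choose $R_j\in\mathcal L_{R_{j-1}}$ with $\hat D(R_j)\ge3\alpha/4$, and with $|R_j|=1$ or $\hat D(R_j)\le1-3\beta/4$.
   - Abort if no such piece exists or if $j>J$.
3. Let $R_k=\{x\}$ be the last set. For each $j\le k$, make fresh queries on $R_{j-1}$ until $m_2$ answers lie in $R_j$. Let $Y_j$ be the number of these queries divided by $m_2$.
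4. Output $\hat W=w_x\prod_{j\le k}Y_j$.

The weight $w_x$ is known because $x$ was sampled in Step 2. Every set that is queried is a pool.

*Proof:* Assume that the algorithm passes Step 1.

*Correctness:* Consider a round of Step 2 with true distribution $D$, and a listed piece $P$. We require that
$$D(P)\ge\alpha\ \Rightarrow\ \hat D(P)\ge3\alpha/4,\qquad D(P)<\alpha/2\ \Rightarrow\ \hat D(P)<3\alpha/4.$$
We require the same for the complement of $P$, with $\beta$ in place of $\alpha$. By Lemma 1 and a union bound, all these requirements hold in all rounds except with probability $4nJe^{-\alpha m_1/32}\le1/10$.

On this event, Lemma 4 shows that a choice is always available. Put $p_j=W_{R_j}/W_{R_{j-1}}$. Then $p_j\ge\alpha/2$, and $p_j\le1-\beta/2$ unless $R_j$ is a singleton. Every $W_{R_j}$ lies in $[1,n\Gamma]$, so
$$\sum_j(1-p_j)\le\sum_j\ln(1/p_j)\le\Lambda.\tag{2}$$
Hence a singleton is reached within $J$ rounds.

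Condition on such a chain. The $Y_j$ are independent scaled negative binomial variables, with $\mathbb EY_j=1/p_j$ and $\mathbb E(p_jY_j)^2=1+(1-p_j)/m_2$. Thus $\mathbb E\hat W=W_T$. By (2),
$$\operatorname{Var}(\hat W/W_T)\le e^{\Lambda/m_2}-1\le\varepsilon^2/10.$$
Chebyshev's inequality bounds the probability of an incorrect estimate by $1/10$.

*Query complexity:* Step 2 uses at most $Jm_1=O(s\Lambda^2\log^2n)$ queries. By (2), at most $\Lambda/\ln2$ of the $p_j$ are below $1/2$. The expected cost of Step 3 is therefore
$$m_2\sum_j\frac1{p_j}\le m_2\Big(2J+\frac{2\Lambda}{\alpha\ln2}\Big)=O(s\Lambda^2\log n/\varepsilon^2).$$
We abort Step 3 at ten times this bound. The total failure probability is at most $3/10$. ∎

## VI. Lower bounds and discussion

### A. A lower bound for every family

*Theorem 6:* Let $A\ge1$. For every family $\mathcal F$, pool estimation within a factor $A$ requires more than $(s/(300A^2))^{1/3}$ queries, even for weights in $\{0,1,n\}$. If $\mathcal F$ is closed under intersection, the same bound holds for total weight estimation with weights in $\{0,1\}$.

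*Proof:* Suppose that an algorithm makes at most $Q\ge1$ queries, where $s\ge300A^2Q^3$. Take $T$ and $V$ as in (1), and let $M$ be either $10Q^2$ or $10\lceil2A^2\rceil Q^2$. In both cases $M\le s/(10Q)\le|V|$.

Let $y_1,y_2,\dots$ be a uniformly random ordering of $V$. Give weight $1$ to $y_1,\dots,y_M$ and weight $0$ to the rest of $T$. Outside $T$, use weight $n$ for the first statement and weight $0$ for the second. The quantity to be estimated is $M$, and no estimate is valid for both of its values.

We compare the true oracle with a reference oracle that does not depend on $M$. It keeps a counter $k$, initially $0$, and answers a query on $R$ by the first applicable rule.

1. For the first statement only: if $R\not\subseteq T$, return a uniform element of $R\setminus T$ with weight $n$.
2. If $V\subseteq R$, return $(y_{k+1},1)$ and increase $k$.
3. Return a uniform element of $R\cap\{y_1,\dots,y_k\}$ with weight $1$. If there is none, return a uniform element of $R$ with weight $0$.

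Couple the two oracles so that they agree until a failure occurs. We bound the failure probabilities along the reference run.

Under rule 1, a failure means that the true answer lies in $T$. This has probability at most $M/n\le M/s$.

Under rule 2, a failure means that the true answer is one of $y_1,\dots,y_k$. This has probability $k/M\le Q/M$. Otherwise the true answer is a uniform unseen element of weight $1$, which by symmetry we may take to be $y_{k+1}$.

Under rule 3, a failure means that $R$ contains one of $y_{k+1},\dots,y_M$. In both settings, $R\cap T$ is empty or is a piece of $T$ not containing $V$. So $|R\cap V|\le|V|/s$ by (1). The reference transcript reveals nothing about the order of the unseen elements, so the probability is at most
$$\frac{M-k}{|V|-k}\cdot\frac{|V|}s\le\frac Ms.$$

Each query thus fails with probability at most $1/(10Q)$. The transcripts for the two values of $M$ are within distance $1/5$, which rules out success probability $2/3$ for both. ∎

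Together with Proposition 3 and Theorem 5, this gives the characterization.

*Corollary 7 (Characterization):* For a sequence of families $\mathcal F_n$ on $[n]$, the following are equivalent.

(a) $s(\mathcal F_n)\le\operatorname{polylog}n$.

(b) A single defective in any pool can be found with $\operatorname{polylog}n$ ordinary tests on pieces of that pool.

(c) For weights of range $n$, pool estimation within some factor $\operatorname{polylog}n$ takes $\operatorname{polylog}n$ queries.

(d) For all $\Gamma$ and $\varepsilon$, pool estimation to within $1\pm\varepsilon$ for weights of range $\Gamma$ takes $\operatorname{polylog}(n\Gamma)/\varepsilon^2$ queries.

If the families are closed under intersection, the following is also equivalent.

(e) For 0/1 weights, the total weight can be estimated within some factor $\operatorname{polylog}n$ using $\operatorname{polylog}n$ queries.

In particular, a crude estimator implies an accurate one. Sinclair and Jerrum [22] proved such an all-or-nothing law for self-reducible problems. The implication from (c) to (d) assumes nothing about the family.

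### B. Both exponents are optimal

The family $\mathcal T_{q,1}$ has $s=q$ and provides both weighted and uniform samples. Beretta and Tětek [4] estimate the total weight to within $1\pm\varepsilon$ from $O(q^{1/3}/\varepsilon^{4/3})$ such samples. So the exponent in Theorem 6 cannot be raised.

One might hope for a similar saving at each level of a deeper tree. We show that it disappears already at constant depth.

*Theorem 8 (Main lower bound for trees):* For every $\delta\in(0,1)$ there is a constant $L$ such that the following holds for all sufficiently large $q$. Estimating the total weight within a factor $2$ using the pools $\mathcal T_{q,L}$ requires more than $q^{1-\delta}$ queries, even for 0/1 weights.

Here $s=q$ and $n=q^L$, so no upper bound of the form $s^{1-\Omega(1)}\operatorname{polylog}n$ holds for all families.

The idea is to give each child of the root a hidden *class* that determines its size. Under two hypotheses, the total sizes will differ by a factor $\Theta(r)$. Matching moments makes samples from the root uninformative. Moreover, under either hypothesis, a child that has been selected $j$ times has class $j$ with probability $1-O(1/r)$. An algorithm must therefore measure about $r$ children to learn anything. Building the children from earlier hard instances multiplies the cost by about $r$ at each stage.

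In this subsection, implicit constants depend only on $\delta$, and $q$ is large. Set
$$K=\lceil8/\delta\rceil,\quad r=\lfloor q^{\delta/(16K)}\rfloor,\quad h=\lceil\ln^2q\rceil,\quad t=\lfloor q^{1-\delta/4}\rfloor.$$
For $a\in\{0,1\}$ and $0\le k\le K$, put
$$\xi_{a,k}=r^{4k-a}/H,\qquad H=2Kr^{4K}.$$
These numbers are at most $1/(2K)$.

*Lemma 9:* There are distributions $\pi_0,\pi_1$ on $\{0,\dots,K\}$ such that, for $a\in\{0,1\}$ and $0\le j\le K$,
$$\sum_k\pi_a(k)\,\xi_{a,k}^{\,j}=r^{2j^2}/H^j,$$
and the term $k=j$ contributes at least a $1-8/r$ fraction of this sum.

*Proof:* Fix $a$ and write $\pi_a(k)=u_k\,r^{2k^2-(4k-a)k}$. The equations become
$$\sum_k u_k\,r^{-2(j-k)^2-a(j-k)}=1\qquad(0\le j\le K).$$
Their matrix is $I+E$, where $E$ has zero diagonal and $0\le E_{jk}\le r^{-|j-k|}$. The row sums of $E$ are at most $4/r$. By the Neumann series, there is a solution with $|u_k-1|\le8/r$ for all $k$, and this solution is positive.

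The equation for $j=0$ says that $\pi_a$ is a probability distribution. The fraction contributed by $k=j$ is $u_j$. ∎

We next set up the induction. An *instance* of depth $L$ consists of a set $S\subseteq[q]^L$ and a *sampler*. Given a prefix $u$, the sampler independently returns an element of $S_u$ or the symbol $\bot$, where $S_u$ is the set of strings in $S$ with prefix $u$. Allowing $\bot$ lets us work with deterministic normalizations even though $|S|$ is random.

The instance is *faithful with nominal size $N$* if $S\neq\emptyset$ and the following hold.

- Whenever $S_u\ne\emptyset$, the sampler returns an element with probability $\Omega(1)$. Any two elements of $S_u$ have the same probability up to a factor $1\pm O(q^{-2})$.
- On the empty prefix, each element of $S$ has probability $(1\pm O(q^{-2}))/N$.

These conditions imply $|S|=\Theta(N)$. The induction will have a number of stages depending only on $\delta$, so the implicit constants may change between stages.

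A *hard pair with leak $\eta$* consists of random instances $I_0,I_1$ of equal depth with two properties.

- For some fixed $N$, each $I_a$ is faithful with nominal size $r^aN$, except with probability $e^{-\Omega(\sqrt q)}$.
- There is a *simulator* that receives $a$ in a sealed envelope and answers adaptive queries with exactly the joint law of the answers of $I_a$'s sampler. Its behavior does not depend on $a$ until it opens the envelope. For both values of $a$ and every randomized querying strategy,
$$\mathbb P[\text{the envelope is opened}]\le\eta\cdot\mathbb E[\text{number of queries}].$$

*Lemma 10:* A hard pair of depth $L$ with leak $\eta$ yields a hard pair of depth $4KL+1$ with leak $O(\eta/r+hq^{\delta/2-1})$.

*Proof:* Let $N$ be the nominal size of $I_0$.

*Classes:* For $0\le k\le K$, an instance of *class $k$* is the Cartesian product of $4K$ independent instances. The first $4k$ are copies of $I_1$, and the rest are copies of $I_0$.

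A prefix of the product splits into $4K$ prefixes, some possibly complete or empty. The product's sampler queries each factor once. It returns the concatenation of the answers, or $\bot$ if any answer is $\bot$. If all factors are faithful, the product is faithful with nominal size $r^{4k}N^{4K}$.

We simulate the product by running the $4K$ simulators, and we *read* $k$ only when one of them opens its envelope. For each $k$,
$$\mathbb P[k\text{ is read}]\le4K\eta\cdot\mathbb E[\text{number of queries to the product}].\tag{3}$$

*Construction:* Fix $a$. For each child $i\in[q]$ of the root, independently draw $k_i\sim\pi_a$, and place an independent instance of class $k_i$ below it. Queries with a non-empty prefix are passed to the appropriate child.

It remains to define the sampler at the root. Write $\xi_i=\xi_{a,k_i}$. By Lemma 9, its mean is $\bar\xi=r^2/H$ for both values of $a$. A *flip* picks a uniformly random child $i$ and tosses a coin with heads probability $\xi_i$.

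On the empty prefix, the sampler makes $B=\lceil h/\bar\xi\rceil$ flips and draws $\ell$ uniformly from $[8h]$. If there are fewer than $\ell$ heads, it returns $\bot$. Otherwise it selects the child that produced the $\ell$-th head, queries that child on the empty prefix, and passes on the answer.

*Faithfulness:* We have $q\bar\xi\ge\sqrt q$. By Lemma 1 and a union bound, except with probability $e^{-\Omega(\sqrt q)}$, all children are faithful and $q^{-1}\sum_i\xi_i\in[\bar\xi/2,2\bar\xi]$. Fix such an outcome.

The number $Z$ of heads in $B$ flips has mean in $[h/2,4h]$. Lemma 1 gives
$$\mathbb E(Z-8h)^+\le Be^{-4h/3}=O(q^{-2}).$$
Given the positions of the heads, the children that produced them are independent, with probabilities proportional to $\xi_i$. So child $i$ is selected with probability
$$\frac{\xi_i}{\sum_{i'}\xi_{i'}}\cdot\frac{\mathbb E\min(Z,8h)}{8h}=(1-O(q^{-2}))\,\frac{B\xi_i}{8hq}.$$
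These probabilities sum to $\Omega(1)$. Dividing by the child's nominal size $r^{4k_i}N^{4K}$ cancels the dependence on $k_i$. The new instance is therefore faithful with nominal size
$$r^a\cdot\frac{8hqHN^{4K}}B.$$

*Simulation:* Replace each child by its simulator. The resulting process depends on the classes $k_1,\dots,k_q$ only through flips and reads.

Let $Q$ be the number of queries. Each query causes at most $B$ flips and at most one query to a child. Conditioning on all classes and summing (3) over the children gives
$$\mathbb E[\text{number of reads}]\le4K\eta\,\mathbb EQ.\tag{4}$$

We now answer each flip and read from its conditional law given all earlier flips and reads. This preserves the law of the process, and hence (4). The classes remain independent under this conditioning. An unread child with $j$ heads and $j'$ tails has class $k$ with probability proportional to
$$\pi_a(k)\,\xi_{a,k}^{\,j}(1-\xi_{a,k})^{j'}.$$

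Suppose that this child is flipped and $j+j'<K$. Its heads probability is a ratio of expectations of polynomials of degree at most $K$ in $\xi_{a,k}$. By Lemma 9, this ratio does not depend on $a$, so the envelope stays closed.

Suppose instead that it is read and $j+j'\le K$. Since $(1-\xi_{a,k})^{j'}\in[1/2,1]$, Lemma 9 shows that its class is $j$ with probability at least $1-16/r$, for both values of $a$. With probability $1-16/r$ we answer $j$ without opening the envelope. Otherwise we open it and draw from the residual distribution.

We also open the envelope if a flip selects a child that has been read or has already been flipped $K$ times. Once it is open, we continue with the exact conditional laws.

Opening thus requires one of the following four events.

1. There are more than $t$ flips. This has probability at most $(B/t)\,\mathbb EQ$.
2. Some child is selected $K+1$ times in the first $t$ flips. This has probability at most $\mathbb P[Q\ge1]\cdot q(t/q)^{K+1}\le\mathbb EQ/q$.
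3. One of the first $t$ flips selects a child read earlier. For each read, this has conditional probability at most $t/q\le1/r$.
4. A read takes the branch of probability $16/r$.

By (4), the leak is at most $68K\eta/r+B/t+1/q$. Finally, $B=O(hq^{\delta/4})$, which gives the stated bound. ∎

*Proof of Theorem 8:* Start at depth one with $S=[r^a]$ and an exact uniform sampler, which returns $\bot$ when $S_u$ is empty. Opening the envelope at the first query shows that this is a hard pair with leak $1$.

Apply Lemma 10 a total of $\lceil16K/\delta\rceil$ times. Since $r^{\lceil16K/\delta\rceil}=\Omega(q)$, we obtain a hard pair of constant depth $L$ with leak $\eta=O(hq^{\delta/2-1})$.

Give weight $1$ to the elements of $S$ and weight $0$ to all other strings. To answer a query on the pool with prefix $u$, call the sampler $h$ times and return the first answer other than $\bot$, with weight $1$. If all answers are $\bot$, return a uniform element of the pool with weight $0$. On a faithful instance, this is within distance $O(q^{-2})$ of a true query.

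Consider an algorithm making at most $q^{1-\delta}$ queries. Answering it in this way changes the law of its output by $o(1)$. When the simulator supplies the samples, the envelope is opened with probability at most $\eta hq^{1-\delta}=o(1)$. Hence the output laws for $a=0$ and $a=1$ are within distance $o(1)$.

With probability $1-o(1)$, however, $|S|=\Theta(r^aN)$ for a fixed $N$. Since $r\to\infty$, the two cases have disjoint ranges of valid answers. The algorithm cannot succeed with probability $2/3$ in both. ∎

### C. The assumptions

The splitting number does not characterize total weight estimation for families that are not closed under intersection. For example, take the dyadic intervals of $[n]$ and add the set of even numbers as one more pool. Then $s\ge n/2$, while the total weight is easy to estimate without that pool.

Some restriction on the range of the weights is also needed in Theorem 5.

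*Proposition 11:* The family of initial segments $[1],[2],\dots,[n]$ has $s=2$ and is closed under intersection. For unrestricted real weights, estimating the total weight within a factor $2$ requires $\Omega(n^{1/3})$ queries.

*Proof:* Let $\tau=n^{2/3}$ and $w_i=e^{i/\tau}$. Obtain $w'$ by keeping each weight independently with probability $p_i=\min(1,e^{2-4i/n})$, and setting it to $0$ otherwise. The ratio of the total weights has mean $e^{-2}+o(1)$ and variance $O(1/\tau)$. So the algorithm must distinguish $w$ from $w'$.

Queries on $[j]$ with $j\le n/2$ have the same law in both cases. For $j>n/2$, answer a query for $w'$ by sampling from $w$ on $[j]$ until a kept element appears.

First suppose that the decision to keep an element is made afresh at every draw. Then $Q$ queries use a number of draws with second moment $O(Q^2)$. Each draw gives probability $O(1/\tau)$ to any one element. Some element is therefore drawn twice with probability $O(Q^2/\tau)$, and otherwise fresh decisions agree with the true process.

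With fresh decisions, the answer $i$ has probability proportional to $p_iw_i$. Under $w$, the mean of $j-i$ is $O(\tau)$, and $1\le p_i/p_j\le1+O((j-i)/n)$. So this law is within distance $O(\tau/n)$ of the law under $w$. The transcripts are within distance $O(Q^2/\tau+Q\tau/n)$, which forces $Q=\Omega(n^{1/3})$. ∎

## VII. Conclusion

For bounded weights, the splitting number determines the query complexity of pool estimation up to a cubic gap and polylogarithmic factors. No bound in terms of this number alone can narrow the gap polynomially. For families closed under intersection, the same statements hold for the total weight.

Two cases remain uncharacterized: weights of unrestricted range, and total weight estimation without closure under intersection. Section VI-C shows that each needs a different criterion. It would also be interesting to determine, for each fixed depth $L$, the exact exponent of $q$ for the tree family $\mathcal T_{q,L}$.
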